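# How Many Attention Layers Is a Convolution Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A short convolution lets one Transformer layer solve tasks that otherwise need two. We determine what convolutions add to deep models. We consider causal softmax Transformers with a fixed number $L\ge2$ of blocks, $T^{o(1)}$ bits per token on sequences of length $T$, arbitrary position-wise maps and arbitrary positional biases. With filters of size $2\le k\le T^{o(1)}$ on any of the queries, keys or values, the least convolution-free depth that simulates all such models is exactly **$L+1$**. With freely chosen filters of size $T^{\Omega(1)}$ on the keys or values, it is exactly **$2L$**, or **$3L$** if the MLP is filtered too. We also show that short query filters and short key or value filters cannot replace each other at equal depth. The lower bounds are unconditional: on explicit tasks, a model that is one layer too shallow performs at chance level.

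## 1 Introduction

Causal convolutions are a useful addition to Transformers (Allen-Zhu, 2025; Li et al., 2025). The usual explanation concerns a single layer. One layer with filtered keys solves associative recall (Li et al., 2025), whereas one plain layer needs size linear in the sequence length to implement an induction head (Sanford et al., 2024). Anonymous (2027) separates the scaling and shifting roles of a convolution, and proves that one head distinguishes all orders of linearly independent tokens with a filter of size 2 on its keys or values. Queries need a long filter for this, from which that work concludes that short query filters bring no gain in expressivity.

These results leave the deep case open. If every block saves a layer, convolutions double the effective depth. If positional attention can imitate them along the way, they may add nothing. Deciding requires a lower bound for deep Transformers that is exact in the number of layers.

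The closest such result is due to Chen et al. (2024). They show that $L$ plain layers need size $T^{2^{-4L}}$ for a composition task, in the worst case. Later work bounds hybrids with fewer full-attention layers (Ye et al., 2026), a single such layer (Eitan et al., 2026), or windowed attention (Cooper et al., 2026). None of it determines the depth gained by filtering a full-attention model.

**Short filters.** We find that their savings do not accumulate. Once a position knows the preceding few tokens, it can repeat the computation of its neighbors and never needs another shift. Collecting those tokens costs one layer, and this layer cannot be recovered later.

**Long filters.** A long filter reaches more positions than one token can simulate. We give a task on which every such filter replaces a whole attention layer.

**Contributions.** For fixed depth $L\ge 2$, in the model of Section 2, we prove the following.

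- **Exact depth.** Short filters in attention are worth $L+1$ plain blocks. Unrestricted long filters on keys or values are worth $2L$, or $3L$ together with MLP filters (Theorem 1).
- **An average-case lower bound.** A plain model with $r$ blocks needs size $\Omega_r(T^{1/r})$ to do noticeably better than guessing on a task with binary inputs (Theorem 3).
- **Placement.** Short query filters are incomparable with short key or value filters (Theorem 5). In particular, they do add expressive power.
- **Geometric filters.** Geometrically decaying filters in both branches are worth between $L+2$ and $3L$ plain blocks (Corollary 6). We do not determine this value exactly.

## 2 Preliminaries

**Precision and size.** Inputs have length $T$ over a vocabulary of size at most $T$. Activations lie in the grid $\mathbb F$ of multiples of $2^{-p}$ in $[-2^p,2^p]$, where $p\ge\max(2,\log_2T)$. We write $\lfloor\cdot\rfloor$ for clipping and rounding down to $\mathbb F$. The width $D$ bounds the residual dimension, the total dimension of the heads in a block, and the number of filtered MLP channels. The *size* is $S=Dp$.

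**Convolutions.** A filter of size $k$ has taps $\mathbf h_0,\dots,\mathbf h_{k-1}$ with entries in $\mathbb F$. It acts on each channel separately, with zero padding:
$$\mathcal C(\mathbf U)_t=\sum_{a=0}^{k-1}\mathbf h_a\odot\mathbf u_{t-a}.$$
A projection is *unfiltered* if its filter has size 1. A model is *plain* if all its projections are unfiltered.

**A Transformer block.** The embedding $\mathbf x_t^0\in\mathbb F^D$ is any function of $t$ and the token at $t$. Each head forms $\mathbf Q=\lfloor\mathcal C_Q(\lfloor\mathbf X\mathbf W_Q\rfloor)\rfloor$, and likewise $\mathbf K$ and $\mathbf V$. Position-dependent rotations such as RoPE may be applied before the outer rounding. The head returns
$$\mathbf o_t=\left\lfloor\frac{\sum_{j\le t}e^{\mathbf q_t\cdot\mathbf k_j+b_{tj}}\,\mathbf v_j}{\sum_{j\le t}e^{\mathbf q_t\cdot\mathbf k_j+b_{tj}}}\right\rfloor. \tag{1}$$
The biases $b_{tj}\in\mathbb R\cup\{-\infty\}$ are arbitrary, with at least one finite entry in each row. The arithmetic inside (1) is exact. With $\mathbf o_t$ collecting all heads, the block computes
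$$\mathbf x'_t=\phi(t,\mathbf x_t,\mathbf o_t),\qquad \mathbf x_t^{\rm new}=\psi\big(t,\mathbf x'_t,\lfloor\mathcal C_M(\lfloor\mathbf X'\mathbf W_M\rfloor)\rfloor_t\big).$$
The maps $\phi,\psi$ into $\mathbb F^D$ are arbitrary. Up to a constant factor in width, this covers residual connections, pre-norm, post-norm and SwiGLU with filtered gate and up projections. We write $\mathbf x_t^\ell$ for the state after $\ell$ blocks. The answer is a function of the last state at position $T$.

**Depth value.** Fix $L$, a filter size $k=k(T)\le T$, and the projections that may be filtered. The *depth value* is the least $L'$ such that every family of these $L$-block models of size $T^{o(1)}$ is computed exactly by plain $L'$-block models of size $T^{o(1)}$.

## 3 Convolutions and Depth

**Theorem 1.** *For every fixed $L\ge2$, the depth value is as follows.*

| Filter size | Filtered projections | Depth value |
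|---|---|---|
| $2\le k\le T^{o(1)}$ | at least one of queries, keys and values, with or without the MLP | $L+1$ |
| $k\ge T^\delta$ infinitely often, for some $\delta>0$ | at least one of keys and values, without the MLP | $2L$ |
| the same | at least one of keys and values, with the MLP | $3L$ |

*In the last two rows the queries may also be filtered.*

Every size $k(T)\ge2$ falls into one of the two regimes. For the usual placement on queries, keys and values, no filter size therefore gives a value strictly between $L+1$ and $2L$.

### 3.1 Removing convolutions

**Proposition 2.** *A model with $L$ blocks, size $S$ and filters of size at most $k$ is computed exactly by each of the following.*

1. *A plain model with $L+1$ blocks and size $O(LkS)$. If its embedding may also read the $2L(k-1)$ preceding tokens, $L$ blocks suffice.*
2. *A plain model with $3L$ blocks and size $O(S)$. If the MLP is unfiltered, $2L$ blocks suffice.*

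Thus all the short convolutions in a network can be replaced by one $n$-gram embedding. The proof, in Appendix B, adapts the redundant boundary computation used for stencil codes (Meng & Skadron, 2009). That positional heads can express one convolution is known (Cordonnier et al., 2020).

### 3.2 A task that needs every layer

Take a complete $m$-ary tree of height $r\ge1$, with $m\ge2$. Level $i$ has $n_i=m^{r-i}$ nodes, numbered from $0$. The children of node $v$ on level $i$ are the nodes $v+an_i$, $0\le a<m$, on level $i-1$.

Each leaf carries two bits $\alpha_v,\beta_v$, written as adjacent tokens. Every other node carries one bit $\xi_v$, and the root's bit is fixed to 1. The input lists levels $0,1,\dots,r$ in order. Set
$$y_v=\alpha_v\beta_v\ \text{ at leaves},\qquad y_v=\xi_vz_v,\quad z_v=\sum_{u\text{ child of }v}y_u\ \text{ elsewhere}.$$
The task $\mathrm{Tree}(m,r)$ asks for $y_{\rm root}\bmod2$. This is the parity of the number of root-to-leaf paths on which every bit is 1. The input length is at most $3m^r$. Blank tokens may be prepended to reach any larger $T$, and all proofs apply unchanged.

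**Theorem 3.** *A plain model with at most $r$ blocks and size $S\le m/(1000\,r\,4^r)$ solves $\mathrm{Tree}(m,r)$ on uniformly random bits with probability at most $\frac12+2^{-m/20}$.*

A proof is given in Appendix A. Levels of decreasing length create the causal bottleneck identified by Chen et al. (2024): a level cannot see the bits above it and is too small to hold the bits below it. We remove one level and one block at a time by the Cauchy–Schwarz method of Babai et al. (1992). Viola & Wigderson (2009) use a related induction on trees for one-way protocols.

**Proposition 4.** *With $L$ blocks, one head per block, constant width and precision $O(\log T)$, the following tasks are solved on every input. The attention filters can all be placed on the keys, or all on the values.*

1. *$\mathrm{Tree}(m,L)$, using one filter of size 2 in the first block.*
2. *$\mathrm{Tree}(m,L+j)$ for $1\le j\le L-1$, using attention filters of size at most $m^{2j}+1$.*
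3. *$\mathrm{Tree}(m,3L-1)$, using attention and MLP filters of size at most $m^{3L-2}+1$.*

The constructions are in Appendix B. By part 2 and Theorem 3, simulating filters of size $k$ with $L+j<2L$ plain blocks can require size $\Omega_L(k^{1/(2j)})$, even when the original model has size $O_L(\log k)$. The overhead in Proposition 2(1) must therefore be polynomial in $k$ at every depth from $L+1$ to $2L-1$.

*Proof of Theorem 1.* Proposition 2 gives all the upper bounds.

For the first row with filtered keys or values, combine Proposition 4(1) with Theorem 3, taking $m=\Theta(T^{1/L})$. With filtered queries, use Theorem 5(2) below.

For the other rows, take $m=\Theta(T^{\delta/(3L)})$ at the lengths where $k\ge T^\delta$. For large $T$, both the task and the filters then fit. Proposition 4 solves $\mathrm{Tree}(m,2L-1)$ without MLP filters and $\mathrm{Tree}(m,3L-1)$ with them. By Theorem 3, plain models of depth $2L-1$ and $3L-1$, respectively, need size $\Omega_L(m)=T^{\Omega(1)}$. ∎

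## 4 Convolutions and Placement

Short filters have the same depth value on queries, keys and values, but they provide different things. A key or value filter lets attention aggregate a function of two adjacent tokens. A query filter lets two adjacent tokens form one address.

To isolate the second ability, define $\mathrm{Lookup}(m,r)$ by changing the leaves of the tree. Let $N=mn_0^2$. The input starts with an $N\times N$ table $M_v$ of bits for each leaf $v$. The tokens $\alpha_v,\beta_v$ now lie in $\{0,\dots,N-1\}$, and $y_v=M_v(\alpha_v,\beta_v)$. The input length is $O(m^{5r+2})$. Accuracy is again measured on uniformly random inputs.

**Theorem 5.** *For every $L\ge2$ there is $c_L>0$ with the following properties. Call an $L$-block model small if its size $S$ and largest filter size $k$ satisfy $kS\le c_Lm$.*

1. *An $L$-block model of size $O(\log T)$ solves $\mathrm{Tree}(m,L)$ using one key filter, or one value filter, of size 2. Every small model whose first-block keys and values are unfiltered has accuracy at most $\frac12+2^{-m/20}$.*
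2. *An $L$-block model of size $O(\log T)$ solves $\mathrm{Lookup}(m,L-1)$ using one query filter of size 2. Every small model whose first-block queries are unfiltered has accuracy at most $\frac12+2^{-m/20}$.*

The lower bounds, proved in Appendix A, allow filters on all other projections of all blocks. They are consistent with the single-head proposition of Anonymous (2027), but show that its conclusion about queries does not extend to expressivity in general.

## 5 Convolutions and Geometric Decay

The long filters of Proposition 4 are dilated sums, which suit models that parameterize long filters freely (Poli et al., 2023). The long convolution of Anonymous (2027) is more restricted: in each channel, $h_0=c_0$ and $h_a=c_1g^a$ for $a\ge1$. We call such filters, with taps rounded to $\mathbb F$, *geometric*.

**Corollary 6.** *With geometric filters in attention and the MLP, the depth value of $L$ blocks lies between $L+2$ and $3L$. Some such models of size $O(\log T)$ cannot be simulated by any $L$-block model with $kS=T^{o(1)}$.*

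*Proof.* Appendix B solves $\mathrm{Tree}(m,L+1)$ with $L$ such blocks. Apply Theorem 3 and Proposition 2. ∎

## 6 Discussion and Conclusion

**Shifting is more than positional encoding.** Our plain models may use any positional embedding, rotation or bias. A filter of size 2 still adds power at every fixed depth.

**Filter size decides whether the gains accumulate.** All short filters together save one layer, while unrestricted long filters save at least one per block.

**Scope and future work.** These results concern representation and say nothing about training. The simulations use positional biases, and the constructions use absolute positions. The exact depth value remains open for geometric filters and for long filters on queries alone.

## A Proofs of the Lower Bounds

**Notation.** A *windowed* model is a plain model whose embedding also reads the $R\le D$ preceding tokens. An *$\ell$-probe* on a prefix $P$ of the positions is an indicator
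$$\mathbf 1\Big[\sum_{j\in P}f_j>\theta\Big],$$
where $f_j$ is any real function of token $j$ and of the keys and values at position $j$ in blocks $1,\dots,\ell$. There are finitely many inputs, so non-strict inequalities are probes too.

**Precise statement.** *Consider a windowed model with $\Lambda$ blocks and size $S\le m/(1000\Lambda4^\Lambda)$. Its accuracy is at most $\frac12+2^{-m/20}$ in each of two cases.*

- *(i) The task is $\mathrm{Tree}(m,r)$, $\Lambda=r$, and the first-block keys and values at each position depend only on the token there.*
- *(ii) The task is $\mathrm{Lookup}(m,r)$, $\Lambda=r+1$, and for each head and position, the first-block query depends only on the token at one fixed position.*

Case (i) with $R=0$ gives Theorem 3, after adding identity blocks if needed. For Theorem 5, apply the $L$-block simulation of Proposition 2(1). It has size $O(LkS)$ and width at least its window. Its first block uses the original keys and values, and the original queries at fixed offsets. It therefore satisfies (i) or (ii), respectively.

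**Two lemmas.** The first expresses what an interval knows about its prefix in terms of probes.

**Lemma 7.** *Let $I$ be an interval of $n$ positions immediately after a prefix $P$, and fix the tokens in $I$. Let $\ell\ge1$, and let $g$ be a function of the states $\mathbf x_t^0,\dots,\mathbf x_t^\ell$, $t\in I$, with $|g|\le1$. Then $g=\sum_\tau c_\tau C_\tau$ as a function of the prefix tokens. Here $|c_\tau|\le1$, there are at most $2^{4n\ell S}$ terms, and each $C_\tau$ is a product of at most $3n\ell D$ $\ell$-probes on $P$.*

*Proof.* Let $\tau$ list the $R$ tokens before $I$ and the attention outputs in $I$ in blocks $1,\dots,\ell$. Since $|\mathbb F|\le2^{3p}$ and $T^R\le2^S$, there are at most $2^{4n\ell S}$ lists. A list determines candidate states, queries, keys and values in $I$, and hence a value $c_\tau$ of $g$.

By induction on the block, $\tau$ is the true list exactly when its $R$ tokens are correct and each listed output agrees with (1), evaluated with the candidates in $I$ and the true keys and values in $P$. Each token condition is a probe. Write $E_j$ for the exponential weights in (1). An output coordinate equals $\lambda$ exactly when the corresponding value coordinates $v_j$ satisfy
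$$\sum_jE_j(v_j-\lambda)\ge0\quad\text{and}\quad\sum_jE_j(\lambda+2^{-p}-v_j)>0.$$
The query and the terms with $j\in I$ are fixed by $\tau$, so both conditions are probes on $P$. Their total number is at most $R+2n\ell D\le3n\ell D$. ∎

The second is a folklore decomposition of a comparison. It lets us treat the exact real sums in (1) without truncation.

**Lemma 8.** *For real functions $A,A'$ of the input, $\mathbf 1[A+A'>\theta]$ is a linear combination of products $f(A)g(A')$ with $|f|,|g|\le1$. The absolute values of the coefficients sum to at most $T^2\le2^{2p}$.*

*Proof.* Together, $A$ and $\theta-A'$ take at most $2T^T$ values. Replace them by their ranks in this set, written as binary strings $a,a'$ of a common length at most $T^2$. Then
$$\mathbf 1[a>a']=\sum_i a_i(1-a'_i)\,\mathbb E_\omega\big[(-1)^{\omega\cdot a_{<i}}(-1)^{\omega\cdot a'_{<i}}\big],$$
where $\omega$ is uniform on $\{0,1\}^{i-1}$. Indeed, the expectation is the indicator of $a_{<i}=a'_{<i}$. ∎

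**The induction.** For $0\le i<r$, let $P_i$ be the prefix ending with level $i$, and put
$$\ell_i=\Lambda-r+1+i,\qquad w_i=\frac{n_i}{4^{r-1-i}},\qquad B_i=n_{i+1}\Lambda S.$$
The size assumption gives $m\ge4000$, $w_i\ge m$ and $B_i\le w_i/1000$. Also $w_{i-1}=mw_i/4$. For a set $V$ of nodes on one level, write $\chi_V=(-1)^{\sum_{v\in V}y_v}$. We prove the following claim.

> $(H_i)$ If $V$ is a set of at least $w_i$ nodes on level $i$, and $C$ is a product of at most $6B_i/p$ $\ell_i$-probes on $P_i$, then $|\mathbb E[\chi_VC]|\le2^{-w_i/16}$.

Split the positions of $P_i$ into any two parts, and apply Lemma 8 to each probe. This writes $C$ as a combination of products $fg$ with $|f|,|g|\le1$ and total coefficient weight at most
$$2^{12B_i}\le2^{0.012w_i}. \tag{2}$$
Each factor depends only on the tokens of its own part, and on that part's keys and values in blocks $1,\dots,\ell_i$.

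**Base case (i).** Here $\ell_0=1$. Separate the $\beta$ tokens from the rest. By hypothesis, the factors have the form $f(\alpha)g(\beta)$. Fix the bits outside $V$. The matrix $((-1)^{\alpha\cdot\beta})$, indexed by $\{0,1\}^V$, has operator norm $2^{|V|/2}$. Hence $|\mathbb E[\chi_Vfg]|\le2^{-|V|/2}$, as in Chor & Goldreich (1988). Together with (2), this proves $(H_0)$.

**Base case (ii).** Here $\ell_0=2$. Separate the tables $M$ from the address tokens $a=(\alpha_v,\beta_v)_v$. By causality, the first factor is a function $f(M)$. We claim that the second is a function $g(a,\zeta(M))$, where $\zeta$ does not depend on $a$ and takes at most $2^{N^2/16}$ values.

Consider an address position, a first-block head, one of its at most $N$ possible queries, and a value coordinate. The contributions of the tables to the numerator and denominator of (1) form a point of $\mathbb R^2$ that depends only on $M$. There are at most $2n_0ND$ such points.

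Fix the last $R$ table bits. Given $a$ and $\lambda\in\mathbb F$, an output coordinate is at least $\lambda$ exactly when the relevant point lies in a certain half-plane. Over all $a$ and $\lambda$, each point is tested against at most $J=2^{3n_0p}$ half-planes, because $N^{2n_0}|\mathbb F|\le J$. An arrangement of $J$ lines has at most $2J^2+1\le J^3$ faces of all dimensions.

Let $\zeta$ record the last $R$ table bits and the face containing each point. This takes at most
$$R+2n_0ND\cdot9n_0p\le19n_0^2NS\le N^2/16$$
bits. The pair $(a,\zeta)$ determines the states $\mathbf x^0,\mathbf x^1$ at the address positions, and hence their keys and values in blocks 1 and 2. This proves the claim.

We finish as in the bound on random access codes of Ben-Aroya et al. (2008). Hypercontractivity (O'Donnell, 2014, Chapter 9) states that every real function $F$ on a Boolean cube satisfies
$$\sum_U\rho^{|U|}\widehat F(U)^2\le\|F\|_{1+\rho}^2\qquad(0\le\rho\le1).$$
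For fixed $a$, the function $\chi_V$ is the character of $M$ indexed by a set $U(a)$ of $|V|$ table entries. This set is uniform over $N^{2|V|}$ possibilities. Put $F_s=f\cdot\mathbf 1[\zeta=s]$, $\mu_s=\Pr[\zeta=s]$ and $\rho=16/N^2$. Then
$$|\mathbb E[\chi_Vfg]|\le\sum_s\Big(\mathbb E_a\,\widehat F_s(U(a))^2\Big)^{1/2}\le(\rho N^2)^{-|V|/2}\sum_s\mu_s^{1/(1+\rho)}\le2\cdot4^{-|V|}.$$
The last step uses concavity, which bounds the final sum by $(2^{N^2/16})^{\rho/(1+\rho)}\le2$. Together with (2), this proves $(H_0)$.

**Inductive step.** Let $i\ge1$ and assume $(H_{i-1})$. Split $P_i$ into $P_{i-1}$, with tokens $\pi$, and level $i$, with bits $\xi$. By causality, the first factor is $f(\pi)$. The second, $g(\xi,\pi)$, is a function of $\xi$ and the level-$i$ states up to block $\ell_i-1=\ell_{i-1}$.

Let $\xi'$ be an independent copy of $\xi$. Cauchy–Schwarz over $\pi$ removes $f$:
$$|\mathbb E[\chi_Vfg]|^2\le\mathbb E_{\xi,\xi'}\,\mathbb E_\pi\big[\chi_{V'}(\pi)\,g(\xi,\pi)\,g(\xi',\pi)\big]. \tag{3}$$
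Here $V'$ consists of the children of the nodes $v\in V$ with $\xi_v\ne\xi'_v$. We used $y_v=\xi_vz_v$ and the fact that $z_v$ depends only on $\pi$.

By Hoeffding's inequality, the two copies differ on at least a quarter of $V$, except with probability $e^{-w_i/8}\le2^{-0.18w_i}$. Fix a pair for which they do. Then $|V'|\ge mw_i/4=w_{i-1}$.

Apply Lemma 7 to both copies of $g$. Their product is a sum of at most $2^{8B_{i-1}}$ terms with coefficients in $[-1,1]$. Each term is a product of at most $6B_{i-1}/p$ $\ell_{i-1}$-probes on $P_{i-1}$. By $(H_{i-1})$, the inner expectation in (3) has absolute value at most
$$2^{8B_{i-1}-w_{i-1}/16}\le2^{-w_{i-1}/20}\le2^{-w_i}.$$
Thus (3) is at most $2^{-0.18w_i}+2^{-w_i}\le2^{-0.17w_i}$. With (2), we obtain
$$|\mathbb E[\chi_VC]|\le2^{0.012w_i-0.085w_i}\le2^{-w_i/16},$$
which is $(H_i)$.

**The output.** Let $V$ be all of level $r-1$, so that $|V|=w_{r-1}=m$ and $\chi_V=(-1)^{y_{\rm root}}$. Apply Lemma 7 to the root position, with $\ell=\Lambda=\ell_{r-1}$ and $g=(-1)^{\rm answer}$. By $(H_{r-1})$,
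$$|\mathbb E[\chi_Vg]|\le2^{4B_{r-1}-m/16}\le2^{-m/20}.$$
The accuracy equals $(1+\mathbb E[\chi_Vg])/2$, which proves the statement. ∎

## B Proofs of the Upper Bounds

**Simulation of short filters.** Put $R_\ell=2(L-\ell)(k-1)$. We maintain the following invariant: after $\ell$ blocks have been simulated, position $t$ holds the original states $\mathbf x^\ell_{t-a}$ for all $0\le a\le R_\ell$ with $a<t$.

A windowed embedding provides the case $\ell=0$. So does one extra block with a head for each offset $a$, whose bias is finite only at $j=t-a$. Throughout, heads with $a\ge t$ attend to $t$ and are ignored.

Assume the invariant for $\ell<L$. The preceding position-wise map can also compute the next block's $\mathbf k_t$ and $\mathbf v_t$, and its $\mathbf q_{t-a}$ for $a\le R_\ell-(k-1)$, including filters, rotations and rounding. Make one copy of each head for each such $a$. At position $t$, this copy uses the query $\mathbf q_{t-a}$ and the original keys and values. Its bias is $b_{t-a,j}$ for $j\le t-a$ and $-\infty$ otherwise. It returns exactly $\mathbf o_{t-a}$.

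Position $t$ now applies $\phi$ at each of these offsets, followed by the MLP filter and $\psi$. The MLP filter loses another $k-1$ offsets, leaving the invariant for $\ell+1$. The width is $O((R_0+1)D)=O(LkD)$ and the precision is unchanged. This proves Proposition 2(1).

**Simulation of long filters.** Consider one channel with inputs $u_j\in\mathbb F$, and split its taps into nonnegative parts $h=h^+-h^-$. A one-dimensional head with zero query and bias $\log h^\pm_{t-j}$ computes $\sum_jh^\pm_{t-j}u_j/Z_t^\pm$. The normalizer $Z_t^\pm\le2^{2p}$ does not depend on the input. If it is zero, the sum is zero and the head is not needed at $t$.

At precision $5p$, multiplying by $Z_t^\pm$ recovers the sum to within $2^{-3p}$. The sum is a multiple of $2^{-2p}$, so it is recovered exactly. One plain block of width $O(D)$ therefore evaluates all the query, key and value filters of a block. A second evaluates its attention, whose rounding at precision $5p$ determines the rounding at precision $p$. A third evaluates the MLP filter, if there is one. This proves Proposition 2(2). ∎

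**A summing head.** We turn to Proposition 4. Identify each leaf with the position of its $\beta$ token. Suppose each child position $j$ stores a bit $\eta_j$, and a filter produces there an integer $\gamma_j\in[0,T]$, with $\gamma_1=0$. We show that one head gives each parent the sum $\sum_j\eta_j\gamma_j$ over its children.

Let each parent attend only to its children and to position 1, which is never a child. All other positions attend only to position 1. Use query 1, keys $s_j\le1$ and values $(\mathbf 1[j=1],u_j)$, with $|u_j|\le T$ and $s_1=u_1=0$. Before rounding, the ratio of the second output coordinate to the first is
$$\Sigma=\sum_{j\text{ child}}e^{s_j}u_j.$$
The first coordinate is at least $1/(3T)$. Precision $O(\log T)$ therefore gives $\Sigma$ to within $T^{-7}$.

**Key-only filtering.** Choose a power of two $\varepsilon\in[T^{-5}/2,T^{-5}]$. At child positions, set $s_j=\varepsilon\gamma_j$ and $u_j=\eta_j$. Then
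$$0\le\Sigma-\sum_j\eta_j-\varepsilon\sum_j\eta_j\gamma_j\le T(\varepsilon T)^2\le\varepsilon T^{-2}.$$
The integer nearest to $\Sigma$ is $\sum_j\eta_j$. Subtracting it, dividing by $\varepsilon$ and rounding again gives $\sum_j\eta_j\gamma_j$. Only the keys use the filter.

**Value-only filtering.** At child positions, set $s_j=-T(1-\eta_j)$ and $u_j=\gamma_j$. Then $\Sigma$ is within $T^2e^{-T}<1/4$ of the required integer, since $T\ge5$. Only the values use the filter.

**Evaluating the tree.** A node that obtains $z_v$ multiplies it by its own bit to get $y_v$. We keep the latest completed level in a channel that is zero elsewhere. Its entries sum to at most $n_0\le T$. There are four kinds of step.

- *First step.* The filter $(0,1)$ moves $\alpha_v$ to the position of $\beta_v$. With $\eta=\beta$ and $\gamma=\alpha$, the first attention layer completes level 1.
- *Single step.* With $\eta=1$, $\gamma=y$ and no filtering, attention completes the next level.
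- *Double step.* Suppose level $i-1\ge1$ is complete. The children of each level-$i$ node lie at distances $n_i,2n_i,\dots,mn_i$ before it. A filter with unit taps at these distances produces $z_v$ at that node and has size $n_{i-1}+1$. With $\eta=\xi$ and $\gamma=z$, attention completes level $i+1$.
- *MLP step.* The same filter in the MLP completes level $i$ from level $i-1$.

For part 1, use the first step and $L-1$ single steps. For part 2, use the first step, $L-j-1$ single steps and $j$ double steps. The largest filter has size $n_{L-j}+1=m^{2j}+1$. For part 3, use the first step and an MLP step in block 1, and a double step and an MLP step in every later block. This completes $2+3(L-1)=3L-1$ levels. ∎

**Query-only filtering.** In $\mathrm{Lookup}(m,L-1)$, the bit $M_v(\alpha_v,\beta_v)$ sits at position $j^*=t_v+N\alpha_v+\beta_v$, where $t_v$ is the start of its table. Embed $t_v+N\alpha_v$ and $\beta_v$ in one channel at the two address positions. The filter $(1,1)$ produces $j^*$ at the second.

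Use the query $(j^*,1)$ and the keys $(2Tj,-Tj^2)$. Up to a term independent of $j$, the score is $-T(j-j^*)^2$. Take the table bits as values, and zero elsewhere. The output is within $Te^{-T}+2^{-p}$ of $M_v(\alpha_v,\beta_v)$, so the first block completes level 0. Then $L-1$ single steps reach the root. Together with Proposition 4(1), this proves the constructions in Theorem 5. ∎

**Geometric filtering.** Identity filters are geometric. In the first step, use value filtering with $c_0=0$, $g=T^{-4}$ and $c_1=1/g$. The taps are $(0,1,g,g^2,\dots)$ up to rounding. This changes $\Sigma$ by at most $2gT$, so the same integer is recovered.

After $L-1$ single steps, level $L$ of $\mathrm{Tree}(m,L+1)$ is complete. Store its $m$ values modulo 2 in a channel that is zero elsewhere. In the last MLP, filter this channel with $c_0=c_1=1$ and $g=1-T^{-3}$. At the root, the result is within $m^2T^{-3}+(m+1)2^{-p}<1/2$ of their sum, whose parity is the answer. This is the construction used in Corollary 6. ∎
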